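# Crowd motion games with asymmetric interactions: sharp bounds on the Nash gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Li and Zhang showed that an $N$-player crowd motion game has approximate open-loop Nash equilibria whose error is controlled by the asymmetry of the interaction weights. We determine, up to constant factors, the smallest error that any method can guarantee with pure open-loop controls.

Suppose that the state dimension is fixed and at least two, the action sets are compact, and the weights are at most $Q\in[1,\infty]$. Suppose also that the asymmetry is bounded by a nonincreasing function $f\le1$ of the distance in a graph of degree at most $d_G$. After normalizing the other coefficients, the worst-case error has order $\min\{\Lambda_N/N,\,Q/\sqrt N\}$, where $\Lambda_N$ is the sum of $f$ over the $N-1$ vertices closest to the root of the $d_G$-regular tree. The best parameter of an $\alpha$-potential function has worst-case order $\Lambda_N/N$.

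The lower bound comes from games with a Gaussian aversion kernel, a concave terminal cost and degenerate noise, in which no better approximate equilibrium exists. For power-law decay with exponent $\beta$ and $d_G\ge3$, the exact error rate is $(\ln N)^{-\beta}$ for unrestricted weights and $N^{-1/2}$ for bounded weights.

## 1. Introduction

### Motivating example and the Nash gap

In the crowd motion game of Guo, Li and Zhang [9, Section 6], each player $i\in[N]:=\{1,\dots,N\}$ steers a position in $\mathbb R^d$ according to

$$
\mathrm dX_{i,t}=b_i(t)u_{i,t}\,\mathrm dt+\sigma_i(t)\,\mathrm dW_t+\sum_j\int\gamma_{ij}(t,z)\,\widetilde\eta_j(\mathrm dt,\mathrm dz),\qquad X_{i,0}=x_i,\tag{1.1}
$$

and pays

$$
J_i(\boldsymbol u)=\mathbb E\Big[\int_0^T\Big(\ell_i(u_{i,t})+\frac1{N-1}\sum_{j\ne i}q_{ij}K(X^{u_i}_{i,t}-X^{u_j}_{j,t})\Big)\mathrm dt+g_i(X^{u_i}_{i,T})\Big].\tag{1.2}
$$

The kernel $K$ is even, and $q_{ij}\ge0$ measures how much player $i$ cares about player $j$. By [9, Theorem 6.1], this is an $\alpha$-potential game with

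$$
\alpha\le\frac{L}{N-1}\max_i\sum_{j\ne i}|q_{ij}-q_{ji}|,\tag{1.3}
$$

where the constant $L$ is recalled in Section 2. Near-minimizers of the $\alpha$-potential function are therefore approximate Nash equilibria (NEs), with essentially this error.

The bound is then evaluated for players located on a graph of degree at most $d_G$ [9, Corollary 6.1]. If the asymmetry at distance $r$ is $O(\rho^r)$, the resulting rate is $N^{-1}$, $N^{-1}\ln N$ or $N^{\ln\rho/\ln d_G}$, according as $\rho$ is below, at or above $1/d_G$. If the asymmetry is $O(r^{-\beta})$, the rate is $\ln\ln N/(\ln N)^\beta$.

Such rates could be improved by a sharper graph estimate, by a better $\alpha$-potential function, or by a method that uses no potential. The common limit of all three is the *Nash gap*, the infimum of those $\varepsilon$ for which an $\varepsilon$-NE exists. This paper finds its worst-case order.

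Approximate potentials were studied for static games in [4] and for stochastic differential games in [8]. Bounds of the row-sum form (1.3) hold for static network games [17] and for decentralized closed-loop policies [5, 16]. A potential on the original state space is constructed in [10], and [11] reduces the row sums by rescaling the objectives. These results bound the equilibrium error from above.

A different source of approximate pure equilibria is the small influence of each player [13]. For games with $m$ actions per player and individual influence $O(1/N)$, Azrieli and Shmaya [2] obtain the error $O(\sqrt{\ln(mN)/N})$. They also construct matching pennies games in which an error of order $N^{-1/2}$ is unavoidable, and this is the closest lower bound known to us. Their games have asymmetry of order one. Scaled down to asymmetry $\zeta$, they give the lower bound $\zeta/\sqrt N$, which is a factor $\sqrt N$ below (1.3).

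### Approach and results

All results concern pure open-loop controls. The lower bounds require $d\ge2$ and large $N$, and errors are measured in units of $L$.

- We construct games without good approximate equilibria for any prescribed bounds on the asymmetries (Theorem 3.2). In particular, weights in $[0,1]$ with $|q_{ij}-q_{ji}|\le\zeta$ can force a Nash gap of order $\min\{\zeta,N^{-1/2}\}$. So the order of (1.3) cannot be improved for $\zeta\le N^{-1/2}$, even with bounded weights. The examples use a concave terminal cost and degenerate noise, both of which are allowed in [9].

- When only the asymmetries are constrained, the worst-case Nash gap is determined on every network, up to absolute constants, by a weighted degeneracy (Corollary 3.3). This quantity can be much smaller than the largest row sum.

- For compact action sets and weights at most $Q$, the Nash gap is $O(Q\sqrt{d/N})$ whatever the asymmetry (Theorem 4.3). There is no logarithmic loss, although the strategy spaces are infinite-dimensional. The proof rounds a mixed equilibrium by methods from discrepancy theory.

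- For graphs of bounded degree and compact action sets, the bounds match for every nonincreasing decay profile (Theorem 5.2). When $d_G\ge3$, the threshold for exponential decay is $1/(d_G-1)$, and the factor $\ln\ln N$ for power-law decay disappears. Bounded weights produce a second threshold, $\rho=(d_G-1)^{-1/2}$. Beyond it, the worst-case Nash gap is polynomially smaller than the worst-case optimal $\alpha$ (Corollary 5.3).

### Notation

We write $a_N\asymp a'_N$ if the ratio stays between two positive constants for large $N$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. We set $\operatorname{sgn}0=1$ and $q_{ii}=0$.

## 2. Crowd Motion Games and Their Nash Gap

### 2.1. Mathematical setup

Let $N\ge2$. The noise consists of a Brownian motion $W$ and finitely many Poisson random measures $\eta_j$, all independent. Each $\eta_j$ has a compensator $\nu_j(\mathrm dz)\mathrm dt$ with $\int\min(1,|z|^2)\nu_j(\mathrm dz)<\infty$, and $\widetilde\eta_j$ is the compensated measure. Let $(\mathcal F_t)$ be the augmented filtration of the noise.

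The admissible set $\mathcal A_i$ consists of the progressively measurable processes $u$ with values in a Euclidean action set $A_i$ and with $\mathbb E\int_0^T|u_t|^2\mathrm dt\le U^2$. We denote the game (1.1)–(1.2) by $\mathcal G$. The first assumption below is that of [9, Section 6], and it is in force throughout.

**H.1.** *Each $A_i$ is convex and contains $0$. The coefficients are measurable, $b_i$ and $\sigma_i$ are square integrable, and $|\gamma_{ij}(t,z)|/\min(1,|z|)$ is bounded. The functions $\ell_i,g_i,K$ are $C^2$ with bounded second derivatives, and $K$ is even.*

**H.2.** *Each $A_i$ is compact, and $\sqrt T\max_{a\in A_i}|a|\le U$.*

Put

$$
\kappa=\sup_z\|\nabla^2K(z)\|_{\rm op},\qquad B=\max_i\|b_i\|_{L^2},\qquad L=L(\mathcal G)=\kappa TB^2U^2.
$$

The state splits as $X_i^v=X_i^0+Y_i^v$, where $Y^v_{i,t}=\int_0^tb_i(s)v_s\,\mathrm ds$. By the Cauchy–Schwarz inequality, $\mathbb E|Y^v_{i,t}|^2\le B^2U^2$. Under (H.2), every progressively measurable $A_i$-valued process is admissible, and $|Y^v_{i,t}|\le BU$ holds pathwise.

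### 2.2. Nash gap and $\alpha$-potential functions

**Definition 2.1.** A profile $\boldsymbol u$ is an *$\varepsilon$-NE* if $J_i(\boldsymbol u)\le J_i(v,u_{-i})+\varepsilon$ for all $i$ and $v\in\mathcal A_i$. A function $\Phi$ is an *$\alpha$-potential function* if, for each $i$, a change of $u_i$ alone changes $J_i-\Phi$ by at most $\alpha$. We write $\varepsilon(\mathcal G)$ and $\alpha(\mathcal G)$ for the infima of the values of $\varepsilon$ and $\alpha$ for which such objects exist.

The objectives are bounded on the admissible profiles, so every $\alpha$-potential function is bounded too. Taking near-minimizers, as in [8, Proposition 2.1], gives $\varepsilon(\mathcal G)\le\alpha(\mathcal G)$.

Define the centred pair interaction

$$
I_{ij}(v,w)=\mathbb E\int_0^T\big[K(X^v_{i,t}-X^w_{j,t})-K(X^v_{i,t}-X^0_{j,t})-K(X^0_{i,t}-X^w_{j,t})+K(X^0_{i,t}-X^0_{j,t})\big]\mathrm dt.
$$

The integrand is at most $\kappa|Y^v_{i,t}||Y^w_{j,t}|$ in absolute value, so $|I_{ij}|\le L$. Evenness of $K$ gives $I_{ij}(v,w)=I_{ji}(w,v)$. Moreover,

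$$
J_i(\boldsymbol u)=J_i(u_i,\boldsymbol 0)+\frac1{N-1}\sum_{j\ne i}q_{ij}I_{ij}(u_i,u_j)+(\text{terms not depending on }u_i).\tag{2.1}
$$

An *envelope* is a symmetric nonnegative matrix $e=(e_{ij})$ with zero diagonal. A game *has envelope $e$* if $|q_{ij}-q_{ji}|\le e_{ij}$ for all $i,j$. For nonempty $S\subset[N]$, let

$$
D_S(e)=\min_{i\in S}\sum_{j\in S}e_{ij},\qquad D(e)=\max_SD_S(e).
$$

The number $D(e)$ is the weighted degeneracy of $e$. The classical smallest-last ordering [15] shows that it can replace the largest row sum in (1.3).

**Proposition 2.2.** *Suppose (H.1) holds and $\mathcal G$ has envelope $e$. Then*

$$
\varepsilon(\mathcal G)\le\alpha(\mathcal G)\le\frac{2L\,D(e)}{N-1}.
$$

*Proof.* Repeatedly remove a player whose row sum within the remaining set is smallest, and number the players in order of removal. Then $\sum_{j>i}e_{ij}\le D(e)$ for every $i$. Set

$$
\Phi(\boldsymbol u)=\sum_iJ_i(u_i,\boldsymbol 0)+\frac1{N-1}\sum_{i<j}q_{ji}I_{ij}(u_i,u_j).
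$$

By (2.1), the part of $J_i-\Phi$ that depends on $u_i$ is $(N-1)^{-1}\sum_{j>i}(q_{ij}-q_{ji})I_{ij}(u_i,u_j)$. Its absolute value is at most $LD(e)/(N-1)$. ∎

## 3. Lower Bound on the Nash Gap

The examples have three groups of players. The first group chooses its positions and is then scattered by noise. The second group moves away from the first, and the third moves away from the second. The third group thus approaches the first, whose members regret their choices.

This cycle is related to the three-player matching pennies game of Jordan [12]. The difficulty is to run it with small weights and with only one asymmetric link. The first group must be unable to cancel its total influence by splitting evenly. It must also be unable to overpower the asymmetric link by acting in concert. The noise excludes both, by keeping the total influence of $k$ players at order $\sqrt k$.

### 3.1. Construction of the game

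Fix an envelope $e$, a bound $Q\in[\max_{i,j}e_{ij},\infty]$, and a set $S$ with $D_S:=D_S(e)>0$. Let $\theta\in(0,1/10]$ be an absolute constant to be chosen later. Put $k_0=\lceil\theta^{-2}\rceil$ and assume $N\ge6k_0$.

**Groups.** Take a partition $S=S_1\cup S_2$ that maximizes $\sum_{i\in S_1,j\in S_2}e_{ij}$, labelled so that $|S_1|\ge|S_2|$. Moving one vertex cannot increase this sum, so

$$
\sum_{j\in S_2}e_{ij}\ge D_S/2\qquad(i\in S_1).\tag{3.1}
$$

Let $V_2=S_2$. If $|S_1|\ge2k_0$, let $V_1$ and $V_3$ be disjoint subsets of $S_1$ of size $\lfloor|S_1|/2\rfloor$. Otherwise let $V_3=S_1$, and let $V_1$ consist of $2k_0$ players outside $S$. With $k=|V_1|$ and $n=|V_3|$, both cases give

$$
k\ge k_0,\qquad n\le k\le2k_0n,\qquad|V_2|\le3n,\qquad|S|\le6k.\tag{3.2}
$$

**Weights.** Set

$$
s=\min\{Q\sqrt k,\ \theta D_S/16\},\qquad\lambda=s/\sqrt k,\qquad D_0=8s/\theta.
$$

Let $\lambda_i=\lambda/6$ for $i\in V_2$, and $\lambda_i=\lambda$ for $i\in V_3$. Define

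$$
q_{mi}=q_{im}=\lambda_i\quad(m\in V_1,\ i\in V_2\cup V_3),\qquad
q_{ij}=\frac{D_0\,e_{ij}}{\sum_{l\in V_2}e_{il}}\quad(i\in V_3,\ j\in V_2).\tag{3.3}
$$

All other weights vanish. Since $D_0\le D_S/2$, (3.1) shows that the game has envelope $e$ and weights at most $Q$.

**Costs.** Take $d=2$, $T=3$, $A_i=[-1,1]$, $U=\sqrt3$, $x_i=0$, and

$$
K(z)=\mathrm e^{-|z|^2},\qquad\ell_i(a)=\tfrac12a^2,\qquad g_i(x)=-M|x|^2,\tag{3.4}
$$

where $M$ is any number with $M\ge\frac12+\lambda/\theta^2$. For finite $Q$ one may take $M=\frac12+Q/\theta^2$, independently of $N$. For $d>2$, add coordinates that stay at zero.

**Dynamics.** A player $m\in V_1$ has $b_m(t)=\mathbf 1_{[0,1]}(t)(0,1)^\top$. During $(1,2]$, each of her two coordinates is driven by its own independent copy of a symmetric noise. The noise may be a standard Brownian motion, or the difference of two independent Poisson processes of unit rate. Denote her total random displacement by $(\xi_m,\chi_m)$.

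A player $i\in V_2\cup V_3$ has $b_i(t)=\mathbf 1_{(2,3]}(t)(1,0)^\top$ and no noise. The remaining players have zero coefficients in (1.1). The game satisfies (H.1) and (H.2), with $\kappa=2$, $B=1$ and $L=18$.

### 3.2. The influence of the first group

Write $\psi(x)=\mathrm e^{-x^2}$, so that $K(z)=\psi(z_1)\psi(z_2)$. The function $\psi$ is $1$-Lipschitz with values in $(0,1]$. Define $h_0$ and $h$ by

$$
\int_0^1\psi(\pm t-x)\,\mathrm dt=h_0(x)\pm h(x).\tag{3.5}
$$

Then $h$ is odd, $|h|\le1/2$, and $h(x)\ne0$ for $x\ne0$.

Given a control profile, let $v_m=\int_0^1u_{m,t}\,\mathrm dt$ for $m\in V_1$. This variable is $\mathcal F_1$-measurable and lies in $[-1,1]$. During $[2,3]$, player $m$ stands at $(\xi_m,\chi_m+v_m)$. Put

$$
H=\sum_{m\in V_1}h(\xi_m)\psi(\chi_m+v_m),\qquad H'=\sum_{m\in V_1}h(\xi_m)\psi(\chi_m-v_m),\qquad\tau=\operatorname{sgn}H.
$$

The sign $\tau$ indicates which horizontal direction the first group has made more costly.

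**Lemma 3.1.** *There are absolute constants $c_*,C_*,k_*>0$ such that, for every control profile:*

*(a) $\mathbb EH^2\le k/4$ and $\mathbb E(H-H')^2\le k/4$;*

*(b) $\mathbb P(|H|\le x)\le C_*(x+1)/\sqrt k$ for all $x\ge0$;*

*(c) if $k\ge k_*$ and $\mathbb Ev_m^2\ge1/2$ for all $m\in V_1$, then $\mathbb E[\tau(H-H')]\ge c_*\sqrt k$.*

*Proof.* We use the Berry–Esseen theorem in the following form. If a sum of independent centred variables bounded by $1$ has variance $w^2>0$, then its distribution function is within $C/w$ of that of $\mathcal N(0,w^2)$.

Given $\mathcal F_1$, the summands of $H$ are independent, centred and bounded by $1/2$. The same holds for $H-H'$, which proves (a). Each summand of $H$ has conditional variance at least

$$
\mathbb E[h(\xi_m)^2]\min_{|v|\le1}\mathbb E[\psi(\chi_m+v)^2]>0,
$$

so the Berry–Esseen theorem gives (b).

For (c), write $H^\pm=(H\pm H')/2$. Then $H^-=\sum_m\beta_m$, where

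$$
\beta_m=\tfrac12h(\xi_m)\big(\psi(\chi_m+v_m)-\psi(\chi_m-v_m)\big).
$$

The conditional moment $\mathbb E[\beta_m^2\mid\mathcal F_1]$ is a continuous function of $v_m$, and it is positive when $v_m\ne0$. The hypothesis implies $\mathbb P(|v_m|\ge1/2)\ge1/4$. Hence $\mathbb E\beta_m^2\ge2c_1$ for an absolute constant $c_1>0$.

Since $\sum_m\beta_m^2\le k$, it follows that $\mathbb P(\sum_m\beta_m^2\ge c_1k)\ge c_1$. As in (a), $\mathbb E(H^+)^2\le k/4$. By Chebyshev's inequality, the event

$$
E=\Big\{\sum_m\beta_m^2\ge c_1k,\quad|H^+|\le\sqrt{k/c_1}\Big\}
$$

has probability at least $c_1/2$.

Let $\mathcal K$ be generated by $\mathcal F_1$ and all the variables $\xi_m$ and $|\chi_m|$. Changing the sign of $\chi_m$ preserves $H^+$ and changes the sign of $\beta_m$. Thus $H^+$ and $E$ are $\mathcal K$-measurable. Given $\mathcal K$, the variable $H^-$ is a sum of the numbers $|\beta_m|$ with independent fair signs. By this symmetry and the monotonicity of $\operatorname{sgn}$,

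$$
\begin{aligned}
\mathbb E[\tau(H-H')\mid\mathcal K]&=\mathbb E\big[H^-\big(\operatorname{sgn}(H^++H^-)-\operatorname{sgn}(H^+-H^-)\big)\mid\mathcal K\big]\\
&\ge2\,\mathbb E\big[|H^-|\mathbf 1_{\{|H^-|>|H^+|\}}\mid\mathcal K\big].
\end{aligned}
$$

The last expression is nonnegative. On $E$, the Berry–Esseen theorem bounds it below by

$$
2\sqrt{k/c_1}\,\Big(\mathbb P\big(|\mathcal N(0,1)|>1/c_1\big)-C/\sqrt{c_1k}\Big).
$$

Taking expectations proves (c) for large $k$. ∎

### 3.3. Nonexistence of approximate NEs

**Theorem 3.2.** *There are absolute constants $c,N_0>0$ with the following property. Let $d\ge2$ and $N\ge N_0$. Let $e$ be an envelope, let $Q\in[\max_{i,j}e_{ij},\infty]$, and let $S\subset[N]$ satisfy $D_S(e)>0$. Then there is a game with costs (3.4), envelope $e$ and weights in $[0,Q]$, satisfying (H.1) and (H.2) with $L=18$, for which*

$$
\varepsilon(\mathcal G)\ge\frac c{N-1}\min\big\{D_S(e),\ Q\sqrt{|S|}\big\}.
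$$

*Proof.* Take the game of Section 3.1, with $\theta$ small enough that $k_0\ge k_*$. Put $\bar\varepsilon=\theta^2sn/k$. We show that there is no $\bar\varepsilon/(N-1)$-NE when $\theta$ is a sufficiently small absolute constant. This suffices, because (3.2) gives

$$
\bar\varepsilon\ge\frac{\theta^2}{2k_0}\min\big\{Q\sqrt{|S|/6},\ \theta D_S/16\big\}.
$$

Suppose that $\boldsymbol u$ is such an equilibrium. Multiply all costs by $N-1$, so that no deviation gains more than $\bar\varepsilon$. With $M'=(N-1)(M-\frac12)$, we have

$$
\bar\varepsilon\le\theta^2s\le\lambda k,\qquad D_0\le8\lambda k,\qquad M'\ge\lambda k/\theta^2\ge100\lambda k.\tag{3.6}
$$

The constants $C$ below do not depend on $\theta$.

*Step 1: the first group moves.* Let $m\in V_1$. Her noise is centred and independent of $v_m$, and $\int_0^3u_{m,t}^2\,\mathrm dt\ge v_m^2$. Her expected control and terminal costs therefore add up to at least $-M'\mathbb Ev_m^2$ plus a constant. Equality holds for the control $\mathbf 1_{[0,1]}$, which has $v_m=1$.

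Her interaction cost always lies between $0$ and $3\sum_{i\in V_2\cup V_3}\lambda_i\le\frac92\lambda k$. The deviation to $\mathbf 1_{[0,1]}$ thus yields

$$
M'\,\mathbb E(1-v_m^2)\le\bar\varepsilon+\tfrac92\lambda k.
$$

By (3.6), $\mathbb Ev_m^2\ge1/2$, so Lemma 3.1(c) applies.

*Step 2: the other groups move at nearly full speed.* For $i\in V_2\cup V_3$, write $X_{i,2+t}=(y_i(t),0)$ for $t\in[0,1]$, and set

$$
\tau_i=\operatorname{sgn}y_i(1),\qquad\delta_i=1-|y_i(1)|.
$$

The function $t-\tau_iy_i(t)$ is nondecreasing and runs from $0$ to $\delta_i$. Hence

$$
|y_i(t)-\tau_it|\le\delta_i\qquad(0\le t\le1).\tag{3.7}
$$

For signs $a,a'\in\{\pm1\}$ we have

$$
\int_0^1\psi(at-a't)\,\mathrm dt=1-c_0+c_0aa',\qquad c_0:=\frac12\Big(1-\int_0^1\mathrm e^{-4t^2}\mathrm dt\Big)\in\Big(\frac14,\frac12\Big).
$$

Let $\Gamma\in\mathcal F_2$, and let $a$ be an $\mathcal F_2$-measurable sign. Player $i$ may replace her control by $a$ on $\Gamma\times(2,3]$ and keep it elsewhere. On $\Gamma$, by (3.5) and (3.7), the pathwise gains from this deviation are at least:

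- $M'(1-y_i(1)^2)\ge M'\delta_i$ in control and terminal costs;
- $\lambda_i\big((\tau_i-a)H-k\delta_i\big)$ in the interaction with $V_1$;
- $q_{ij}\big(c_0(\tau_i-a)\tau_j-\delta_i-2\delta_j\big)$ in the interaction with each $j\in V_2$.

Since $M'-\lambda k-D_0\ge M'/2$, we obtain

$$
\bar\varepsilon\ge\mathbb E\Big[\mathbf 1_\Gamma\Big\{\frac{M'}2\delta_i+(\tau_i-a)\Big(\lambda_iH+c_0\sum_{j\in V_2}q_{ij}\tau_j\Big)-2\sum_{j\in V_2}q_{ij}\delta_j\Big\}\Big].\tag{3.8}
$$

Here $\sum_{j\in V_2}q_{ij}$ equals $0$ for $i\in V_2$, and equals $D_0$ for $i\in V_3$.

Take $\Gamma=\Omega$ and $a=1$. Lemma 3.1(a) gives $2\lambda\mathbb E|H|\le s$, so $\frac{M'}2\mathbb E\delta_i\le\bar\varepsilon+s+3D_0\le4D_0$. Therefore

$$
\mathbb E\delta_i\le64\theta/\sqrt k\qquad(i\in V_2\cup V_3).\tag{3.9}
$$

*Step 3: the second group takes direction $-\tau$, and the third takes direction $\tau$.* Now let

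$$
\Gamma=\{\theta\sqrt k\le|H|\le\sqrt k/\theta\}\in\mathcal F_2.
$$

Lemma 3.1(a),(b) and $k\ge\theta^{-2}$ give $\mathbb P(\Gamma^c)\le C\theta$.

For $j\in V_2$, apply (3.8) with $a=-\tau$. Since $(\tau_j+\tau)H=2|H|\mathbf 1_{\{\tau_j=\tau\}}$, we get

$$
\mathbb P(\Gamma\cap\{\tau_j=\tau\})\le\frac{3\bar\varepsilon}{\theta s}\le3\theta.\tag{3.10}
$$

For $i\in V_3$, apply (3.8) with $a=\tau$. On $\Gamma$ we have $\lambda|H|\le D_0/8$. The middle term in the braces is then

$$
2\cdot\mathbf 1_{\{\tau_i\ne\tau\}}\Big(c_0D_0-\lambda|H|-2c_0\sum_{j\in V_2}q_{ij}\mathbf 1_{\{\tau_j=\tau\}}\Big)
\ge\frac{D_0}4\mathbf 1_{\{\tau_i\ne\tau\}}-2\sum_{j\in V_2}q_{ij}\mathbf 1_{\{\tau_j=\tau\}}.
$$

Together with (3.9) and (3.10), this gives

$$
\frac{D_0}4\,\mathbb P(\Gamma\cap\{\tau_i\ne\tau\})\le\bar\varepsilon+6\theta D_0+128\theta D_0\le135\theta D_0.
$$

We have shown that

$$
\mathbb P(\tau_j\ne-\tau)\le C\theta\quad(j\in V_2),\qquad\mathbb P(\tau_i\ne\tau)\le C\theta\quad(i\in V_3).\tag{3.11}
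$$

*Step 4: the first group regrets its choice.* Let $m\in V_1$ deviate from $u_m$ to $-u_m$. Her expected control and terminal costs are unchanged. Up to time $2$, the players in $V_2\cup V_3$ stay at the origin. Her expected interaction cost on $[0,2]$ is therefore unchanged too, because her noise has independent symmetric coordinates and is independent of $\mathcal F_1$.

By (3.5) and (3.7), her gain on $[2,3]$ in the interaction with $i\in V_2\cup V_3$ is at least

$$
\lambda_i\Big[\big(h_0(\xi_m)+\tau_ih(\xi_m)\big)\big(\psi(\chi_m+v_m)-\psi(\chi_m-v_m)\big)-\delta_i\Big].
$$

The term containing $h_0$ is odd in $\chi_m$ and has mean zero. Summing the equilibrium inequalities over $m\in V_1$ yields

$$
k\bar\varepsilon\ge\sum_{i\in V_2\cup V_3}\lambda_i\big(\mathbb E[\tau_i(H-H')]-k\,\mathbb E\delta_i\big).
$$

Replace $\tau_i$ by $-\tau$ on $V_2$, and by $\tau$ on $V_3$. By (3.11), Lemma 3.1(a) and the Cauchy–Schwarz inequality, each expectation changes by at most $C\sqrt{\theta k}$. The weights $\lambda_i$ sum to $\lambda n$ on $V_3$ and to at most $\lambda n/2$ on $V_2$. Lemma 3.1(c) and (3.9) now give

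$$
\theta^2sn=k\bar\varepsilon\ge\lambda n\sqrt k\,\big(c_*/2-C\sqrt\theta\big)=sn\big(c_*/2-C\sqrt\theta\big).
$$

This is false for sufficiently small $\theta$. ∎

If the size of the weights is unrestricted, as in [9], this settles the worst case for each envelope separately.

**Corollary 3.3.** *Let $d\ge2$ and $N\ge N_0$, and let $e$ be an envelope. With suprema over all games that satisfy (H.1), have envelope $e$ and have $L>0$,*

$$
c\,\frac{D(e)}{N-1}\le\sup_{\mathcal G}\frac{\varepsilon(\mathcal G)}{L(\mathcal G)}\le\sup_{\mathcal G}\frac{\alpha(\mathcal G)}{L(\mathcal G)}\le\frac{2D(e)}{N-1}.
$$

*Proof.* The upper bound is Proposition 2.2. If $D(e)>0$, apply Theorem 3.2 with $Q=\infty$ and a set $S$ attaining $D(e)$. ∎

## 4. Upper Bound for Bounded Weights

This section shows that the cutoff at $Q/\sqrt N$ in Theorem 3.2 is necessary. We take a mixed equilibrium of a finite subgame and round it by repeated halving, following the idea of Lovász, Spencer and Vesztergombi [14]. A connection between approximate equilibria and discrepancy appears earlier in [1].

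### 4.1. Reduction to a finite game

The sets $\mathcal A_i$ need not be compact, so we first discretize. For a finitely supported distribution $\mu$ of the opponents' controls, $J_i(v,\mu)$ denotes the average of $J_i(v,\cdot)$ under $\mu$.

**Lemma 4.1.** *Suppose (H.1) and (H.2) hold, and let $\delta>0$. There are finite sets $\mathcal E_i\subset\mathcal A_i$ such that, for each $i$ and each distribution $\mu$ on $\prod_{j\ne i}\mathcal E_j$,*

$$
\min_{v\in\mathcal E_i}J_i(v,\mu)\le\inf_{v\in\mathcal A_i}J_i(v,\mu)+\delta.
$$

*Proof.* Let $\Delta=T/n$ and $t_l=l\Delta$. The game is fixed, and $o(1)$ refers to $n\to\infty$, uniformly over all controls.

The process $Z=(X_i^0)_{i\in[N]}$ is continuous in $L^2$, and its increments after time $t$ are independent of $\mathcal F_t$. Choose a finitely valued function $\zeta_l$ of $Z_{t_l}-Z_{t_{l-1}}$ that approximates this increment within $\Delta^2$ in $L^2$. Then

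$$
\widehat Z_t=Z_0+\sum_{l\ge1:\,t_l\le t}\zeta_l
$$

satisfies $\sup_t\mathbb E|Z_t-\widehat Z_t|^2=o(1)$. Define $\widehat J_i$ by replacing $Z$ with $\widehat Z$ in (1.2). The displacements $Y_j$ are bounded, and $\nabla K$ and $\nabla g_i$ grow at most linearly. Hence $\widehat J_i=J_i+o(1)$.

Given $v\in\mathcal A_i$, define the delayed control by $v'_t=v_{t-\Delta}$ for $t>\Delta$ and $v'_t=0$ otherwise. Pathwise,

$$
|Y^{v'}_{i,t}-Y^v_{i,t}|\le\max_{a\in A_i}|a|\Big(\int_0^{T-\Delta}|b_i(s+\Delta)-b_i(s)|\,\mathrm ds+\int_{(t-\Delta)^+}^t|b_i(s)|\,\mathrm ds\Big)=o(1),
$$

uniformly in $t$. The control cost changes by at most $2\Delta\max_{A_i}|\ell_i|$. The restriction of $v'$ to $(t_l,t_{l+1}]$ is $\mathcal F_{t_l}$-measurable.

To each deterministic measurable map $a:(t_l,t_{l+1}]\to A_i$, associate the pair

$$
\Big(\int_{t_l}^{\,\cdot}b_i(s)a_s\,\mathrm ds,\ \int_{t_l}^{t_{l+1}}\ell_i(a_s)\,\mathrm ds\Big)\in C([t_l,t_{l+1}];\mathbb R^d)\times\mathbb R.
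$$

By the Arzelà–Ascoli theorem these pairs form a totally bounded set. Choose a finite menu of maps whose pairs form a $\Delta^2$-net. A *menu control* is one that follows, on each interval $(t_l,t_{l+1}]$, a menu item $a^l$ selected $\mathcal F_{t_l}$-measurably.

Replace each piece of $v'$ by the first menu item within distance $\Delta^2$. This changes the displacement and the control cost by at most $n\Delta^2=o(1)$. So every control is matched by a menu control, up to $o(1)$ in cost against all opponents.

Let $\mathcal E_i$ be the finite set of menu controls in which each $a^l$ is a function of $(\zeta_1,\dots,\zeta_l)$. Against a distribution $\mu$ on $\prod_{j\ne i}\mathcal E_j$, the cost $\widehat J_i$ of an arbitrary menu control has the form

$$
\mathbb E\,F(a^0,\zeta_1,a^1,\dots,a^{n-1},\zeta_n)
$$

for a fixed function $F$ on a finite set. Since $\zeta_{l+1}$ is independent of $\mathcal F_{t_l}$, backward induction shows that an element of $\mathcal E_i$ minimizes this cost among all menu controls. Taking $n$ large proves the lemma. ∎

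### 4.2. Rounding a mixed equilibrium

The next lemma is a version of Spencer's theorem [19] for seminorms. Its proof is the Gaussian partial colouring argument of Gluskin [7] and Giannopoulos [6]. We use three facts, in which $\Xi$ is a standard Gaussian vector.

- *Concentration* [20]: if $F$ is $w$-Lipschitz, then $\mathbb P(F(\Xi)>\mathbb EF(\Xi)+t)\le\mathrm e^{-t^2/(2w^2)}$ for $t\ge0$.
- *Correlation* [18]: $\mathbb P(\Xi\in\bigcap_iC_i)\ge\prod_i\mathbb P(\Xi\in C_i)$ for finitely many closed convex sets $C_i=-C_i$.
- *Sudakov–Fernique comparison* [20]: if the increments of one centred Gaussian process have variances at most those of another, then its expected supremum is at most that of the other.

For an index set $I$, let $\Xi_I$ be $\Xi$ with the coordinates outside $I$ set to zero.

**Lemma 4.2.** *Let $\|\cdot\|_1,\dots,\|\cdot\|_N$ be seminorms on $\mathbb R^n$, where $n\ge N$. Suppose that, for some $w>0$, $\mathbb E\|\Xi_I\|_i\le w\sqrt{|I|}$ for all $i$ and all $I\subset[n]$. Then some $x\in\{\pm1\}^n$ satisfies $\max_i\|x\|_i\le Cw\sqrt n$.*

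*Proof.* Fix $I$ with $|I|=m\ge1$ and work in $\mathbb R^I$. For a Euclidean unit vector $z$, Jensen's inequality gives

$$
\mathbb E\|\Xi_I\|_i\ge\mathbb E\|\langle\Xi_I,z\rangle z\|_i=\sqrt{2/\pi}\,\|z\|_i.
$$

Each seminorm is therefore $w\sqrt{\pi m/2}$-Lipschitz on $\mathbb R^I$. Put

$$
R(m)=w\sqrt m\,\big(1+\sqrt{\pi\ln(100n/m)}\big),\qquad\mathcal C=\{z\in\mathbb R^I:\max_i\|z\|_i\le R(m)\}.
$$

Concentration and correlation yield

$$
\mathbb P(\Xi_I\in\mathcal C)\ge\big(1-m/(100n)\big)^N\ge\mathrm e^{-m/50}.
$$

Because $\mathcal C$ is symmetric, translation by $z$ multiplies its Gaussian measure by at least $\mathrm e^{-|z|^2/2}$. Hence

$$
\sum_{x\in\{\pm1\}^I}\mathbb P(\Xi_I\in\mathcal C+x/4)\ge2^m\mathrm e^{-m/32-m/50}>2^m\mathrm e^{-m/8}.
$$

Some point thus belongs to more than $2^m\mathrm e^{-m/8}$ of these translates. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most that many sign vectors. So two of the corresponding vectors $x,x'$ differ in more than $m/4$ coordinates. The vector $(x-x')/2$ lies in $4\mathcal C\cap\{0,\pm1\}^I$ and has more than $m/4$ nonzero entries.

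Start with $I=[n]$, fix these nonzero entries, and repeat on the remaining coordinates. As $R$ is increasing on $(0,n]$, all seminorms of the final sign vector are at most $4\sum_{j\ge0}R((3/4)^jn)\le Cw\sqrt n$. ∎

**Theorem 4.3.** *Suppose (H.1) and (H.2) hold, and $0\le q_{ij}\le Q<\infty$ for all $i,j$. Then*

$$
\varepsilon(\mathcal G)\le CLQ\sqrt{d/N}.
$$

*Proof.* If $LQ=0$, use Proposition 2.2. Otherwise, suppose that each player $j$ has a list $u_j^1,\dots,u_j^n$ of controls, with repetitions allowed. Define

$$
\bar J_i(v)=J_i(v,\boldsymbol 0)+\frac1{(N-1)n}\sum_{j\ne i}\sum_{l=1}^nq_{ij}I_{ij}(v,u_j^l).
$$

Say that the lists have *error $\varepsilon$* if $\bar J_i(u_i^l)\le\inf_{\mathcal A_i}\bar J_i+\varepsilon$ for all $i$ and $l$. By (2.1), lists of length one with error $\varepsilon$ form an $\varepsilon$-NE.

Fix $\delta>0$. By Nash's theorem, the finite game on the sets $\mathcal E_i$ of Lemma 4.1 has a mixed equilibrium. Every control in its supports is $\delta$-optimal in the full admissible set. Approximate the probabilities by dyadic rationals without enlarging the supports. Since the costs are bounded, this produces lists with error $2\delta$ whose common length is a power of two.

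We now pass from length $2n$ to length $n$. On $\mathbb R^{[N]\times[n]}$, define the seminorms

$$
\|x\|_i=\sup_{v\in\mathcal A_i}\Big|\sum_{j\ne i}\sum_{l=1}^nx_{jl}\,q_{ij}\big(I_{ij}(v,u_j^{2l-1})-I_{ij}(v,u_j^{2l})\big)\Big|.
$$

Fix $i$ and $I\subset[N]\times[n]$, and take $\Xi$ independent of the noise. For a fixed time and a fixed realization of the noise, consider the Gaussian field

$$
F_t(y)=\sum_{(j,l)\in I,\ j\ne i}\Xi_{jl}\,q_{ij}\Big[K\big(X^0_{i,t}+y-X_{j,t}^{u_j^{2l-1}}\big)-K\big(X^0_{i,t}+y-X_{j,t}^{u_j^{2l}}\big)\Big].
$$

The two positions of player $j$ differ by at most $2BU$, so each bracket is $2\kappa BU$-Lipschitz in $y$. Compare $F_t$ with the field $2\kappa BUQ\sqrt{|I|}\,\langle\Xi',y\rangle$, where $\Xi'$ is standard Gaussian in $\mathbb R^d$. The Sudakov–Fernique inequality, applied to $F_t$ and to $-F_t$, gives

$$
\mathbb E_\Xi\sup_{|y|\le BU}|F_t(y)-F_t(0)|\le4\kappa B^2U^2Q\sqrt{d|I|}.
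$$

For each $v$, the sum defining $\|\Xi_I\|_i$ is the average over the noise of $\int_0^T\big(F_t(Y^v_{i,t})-F_t(0)\big)\mathrm dt$. Consequently $\mathbb E\|\Xi_I\|_i\le4LQ\sqrt{d|I|}$.

Lemma 4.2 provides signs $x_{jl}$ with $\max_i\|x\|_i\le CLQ\sqrt{dNn}$. Keep $u_j^{2l-1}$ if $x_{jl}=1$, and keep $u_j^{2l}$ otherwise. This changes $\bar J_i$ uniformly by at most $\|x\|_i/(2n(N-1))$. The error of the lists therefore grows by at most

$$
\frac{\max_i\|x\|_i}{n(N-1)}\le CLQ\sqrt{\frac d{Nn}}.
$$

These increments are summable over $n=1,2,4,\dots$. We reach lists of length one with error $2\delta+CLQ\sqrt{d/N}$, and $\delta$ is arbitrary. ∎

**Corollary 4.4.** *Fix $d\ge2$. Consider the games satisfying (H.1) and (H.2) with $L>0$, weights in $[0,1]$, and $|q_{ij}-q_{ji}|\le\zeta$. Uniformly in $\zeta\in(0,1]$,*

$$
\sup_{\mathcal G}\frac{\varepsilon(\mathcal G)}{L(\mathcal G)}\asymp\min\{\zeta,N^{-1/2}\}.
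$$

*Proof.* Take $e_{ij}=\zeta$ for $i\ne j$. Apply Proposition 2.2, Theorem 4.3, and Theorem 3.2 with $S=[N]$ and $Q=1$. ∎

## 5. Application to Networks with Decaying Asymmetry

Fix $d_G\ge2$ and a nonincreasing function $f:\{1,2,\dots\}\to(0,1]$, and put $f(\infty)=0$. A graph $G$ on $[N]$ defines the envelope

$$
e^G_{ij}=f(\operatorname{dist}_G(i,j))\qquad(i\ne j).
$$

The profiles considered in [9] are $\rho^r$ and $r^{-\beta}$, up to bounded prefactors. Such prefactors can be absorbed into $K$.

Let $r_1\le r_2\le\cdots$ be the distances from the root to the other vertices of the infinite $d_G$-regular tree. Each value $r\ge1$ occurs $d_G(d_G-1)^{r-1}$ times. Define

$$
\Lambda_N=\sum_{j=1}^{N-1}f(r_j).
$$

### 5.1. Extremal graphs

To apply Theorem 3.2, we need a graph in which many vertices simultaneously have row sums of order $\Lambda_N$. We use the standard exploration of a random regular graph; compare [3].

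**Lemma 5.1.** *If $G$ has degree at most $d_G$, then every row sum of $e^G$ is at most $\Lambda_N$. Conversely, there are $c,N_1>0$, depending only on $d_G$, such that for $N\ge N_1$ some graph of degree at most $d_G$ has a vertex set $S$ with*

$$
|S|\ge cN,\qquad D_S(e^G)\ge c\Lambda_N.
$$

*Proof.* Balls in $G$ are no larger than those in the tree. The $j$-th closest other vertex to any given vertex is thus at distance at least $r_j$. This proves the first claim. For $d_G=2$, the cycle with $S=[N]$ proves the second.

Now let $p=d_G-1\ge2$ and $N'=2\lfloor N/2\rfloor$. Let $G$ be the union of $d_G$ independent uniform perfect matchings on $N'$ vertices, with parallel edges merged. If $N$ is odd, one vertex stays isolated.

Explore $G$ breadth first from one of the $N'$ vertices, viewing each vertex as having one half-edge in each matching. At stage $l$, reveal in turn the partners of the unexposed half-edges at distance $l$. Let $h_l$ be the number of such half-edges when the stage begins, so that $h_0=d_G$.

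Call an exposure a *collision* if it reaches a vertex already discovered. Suppose that stage $l$ has $c'$ collisions with vertices at distance $l$, and $c''$ with vertices at distance $l+1$. It then discovers $h_l-2c'-c''$ vertices, and

$$
h_{l+1}=p(h_l-2c'-c'')-c''\ge ph_l-2p(c'+c'').
$$

At most $3p^{l+1}$ vertices have been discovered by the end of stage $l$. Each partner is uniform on a set that contains all undiscovered vertices among the $N'$. So each exposure is a collision with conditional probability at most $3p^{l+1}/N'$. It follows that

$$
\mathbb Eh_{l+1}\ge p\,(1-6p^{l+1}/N')\,\mathbb Eh_l.
$$

Let $l_0$ be the largest integer with $p^{l_0}\le N'/24$. It is positive for large $N$. Since $\sum_{l<l_0}6p^{l+1}/N'\le1/2$, we have $\mathbb Eh_l\ge d_Gp^l/2$ for $l\le l_0$. For $1\le l\le l_0$, the sphere of radius $l$ has at least $h_l/p$ vertices, so its expected size is at least half of the corresponding size in the tree.

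The tree has $n_0$ vertices at distances $1,\dots,l_0$, where $N'/(24p)\le n_0\le N'/8$. By the monotonicity of $f$, the expected row sum is at least

$$
\frac12\sum_{j\le n_0}f(r_j)\ge\frac{n_0\Lambda_N}{2(N-1)}\ge\frac{\Lambda_N}{48p}.
$$

Some realization therefore satisfies $\sum_{i,j}e^G_{ij}\ge c_2N\Lambda_N$, with $c_2=1/(96p)$.

Keep this matrix fixed, and repeatedly delete an index whose row sum within the remaining set is below $c_2\Lambda_N/4$. The deletions remove at most $c_2N\Lambda_N/2$ from the total. Each row sum is at most $\Lambda_N$, so the surviving set $S$ has at least $c_2N/2$ elements. It satisfies $D_S(e^G)\ge c_2\Lambda_N/4$. ∎

### 5.2. Sharp decay rates

Fix $d\ge2$ and let $Q\in[1,\infty]$. Consider all $N$-player games in $\mathbb R^d$ that satisfy (H.1) and (H.2) with $L>0$, have weights in $[0,Q]$, and have envelope $e^G$ for some graph $G$ of degree at most $d_G$. With suprema over this class, set

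$$
\varepsilon_N^*(Q)=\sup_{\mathcal G}\frac{\varepsilon(\mathcal G)}{L(\mathcal G)},\qquad\alpha_N^*(Q)=\sup_{\mathcal G}\frac{\alpha(\mathcal G)}{L(\mathcal G)}.
$$

**Theorem 5.2.** *Let $d\ge2$ and $d_G\ge2$. For every nonincreasing profile $f$ with values in $(0,1]$ and every $Q\in[1,\infty]$,*

$$
\varepsilon_N^*(Q)\asymp\min\Big\{\frac{\Lambda_N}N,\ \frac Q{\sqrt N}\Big\},\qquad\alpha_N^*(Q)\asymp\frac{\Lambda_N}N.
$$

*The implied constants and the required size of $N$ depend only on $d$ and $d_G$. In particular, $f$ and $Q$ may vary with $N$.*

*Proof.* Lemma 5.1 gives $D(e^G)\le\Lambda_N$. The upper bounds then follow from Proposition 2.2 and Theorem 4.3. The lower bound on $\varepsilon_N^*(Q)$ is Theorem 3.2, applied to the graph and the set $S$ of Lemma 5.1.

For the remaining bound, take the game $\mathcal G$ so constructed with $Q=\infty$. It has $\alpha(\mathcal G)\ge\varepsilon(\mathcal G)\ge c\Lambda_N/N$, with $c$ depending on $d_G$. Obtain $\mathcal G'$ by deleting the symmetric weights $q_{mi}=q_{im}$ in (3.3). The remaining weights are at most $f(1)\le1$, so $\mathcal G'$ belongs to the class for every $Q\ge1$.

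The deleted costs have the exact potential

$$
\frac1{N-1}\sum_{m\in V_1}\sum_{i\in V_2\cup V_3}\lambda_i\,\mathbb E\int_0^TK(X^{u_m}_{m,t}-X^{u_i}_{i,t})\,\mathrm dt.
$$

Adding it to an $\alpha$-potential function of $\mathcal G'$ gives an $\alpha$-potential function of $\mathcal G$. Hence $\alpha(\mathcal G')\ge\alpha(\mathcal G)$. ∎

**Corollary 5.3.** *Fix $d\ge2$, $d_G\ge3$, $\rho\in(0,1)$, $\beta>0$ and $1\le Q<\infty$, and put $p=d_G-1$. As $N\to\infty$, the exact orders are as follows.*

| Profile $f(r)$ | $\varepsilon_N^*(\infty)$, $\alpha_N^*(\infty)$ and $\alpha_N^*(Q)$ | $\varepsilon_N^*(Q)$ |
|---|---|---|
| $\rho^r$ with $\rho<1/p$ | $N^{-1}$ | $N^{-1}$ |
| $\rho^r$ with $\rho=1/p$ | $N^{-1}\ln N$ | $N^{-1}\ln N$ |
| $\rho^r$ with $1/p<\rho\le1/\sqrt p$ | $N^{\ln\rho/\ln p}$ | $N^{\ln\rho/\ln p}$ |
| $\rho^r$ with $\rho>1/\sqrt p$ | $N^{\ln\rho/\ln p}$ | $N^{-1/2}$ |
| $r^{-\beta}$ | $(\ln N)^{-\beta}$ | $N^{-1/2}$ |

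*Proof.* Let $R=r_{N-1}=\log_pN+O(1)$. Then

$$
\sum_{r=1}^{R-1}d_Gp^{r-1}f(r)\le\Lambda_N\le\sum_{r=1}^Rd_Gp^{r-1}f(r).
$$

For $f(r)=\rho^r$, these geometric sums have order $1$, $R$ or $(p\rho)^R$, according as $p\rho$ is below, equal to or above $1$.

For $f(r)=r^{-\beta}$, monotonicity gives $\Lambda_N\ge(N-1)R^{-\beta}$. Since $R/(R-j)\le1+j$ for $0\le j<R$, we also have

$$
\Lambda_N\le d_Gp^{R-1}R^{-\beta}\sum_{j\ge0}p^{-j}(1+j)^\beta=O(NR^{-\beta}).
$$

Now apply Theorem 5.2, noting that $\ln\rho/\ln p>-1/2$ exactly when $\rho>1/\sqrt p$. ∎

The middle column gives the optimal form of the rates in [9, Corollary 6.1]. Its upper bounds need only (H.1). The last column shows how much more can be gained for bounded weights, and this gain cannot come from a better value of $\alpha$ for the same class.

**Remark 5.4 (Trees).** A tree can have a row sum equal to $\Lambda_N$, yet trees need not be the worst case. Let $f(r)=\rho^r$ and $p\ge2$, and root a tree of degree at most $p+1$ at a leaf. Given $S$, choose a deepest vertex of $S$. A path of length $r$ from it to another vertex of $S$ descends at most $r/2$ steps, so there are at most $2p^{r/2}$ such vertices. Thus $D(e^G)\le2\sum_{r\ge1}(\rho\sqrt p)^r$. By Proposition 2.2, $\alpha(\mathcal G)=O(L/N)$ on trees for every fixed $\rho<1/\sqrt p$.

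**Remark 5.5 (Scope).** The lower bounds are worst-case statements for the class (H.1). They do not exclude better rates under convexity or nondegenerate noise, or for mixed or closed-loop strategies. Theorem 4.3 proves existence and does not provide an efficient algorithm. For an arbitrary single envelope and finite $Q$, our upper and lower bounds need not match.
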